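\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ybma}{\hat{y}_t^{\mathrm{BMA}}}

\title{In-Context Learning Under Regime Change\\ with One Attention Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a data stream switches regime at an unknown time, a predictor has to judge which of its observations still matter. For linear regression with one switch, Dudley, Bi, Liu and Oymak showed that a constant-depth causal transformer can uniformly approximate the Bayesian model average over $R$ candidate change points, with $O(R)$ heads and hidden dimension $O(Rd^2)$. We give a short, self-contained proof of this theorem with the same resource bounds. A head with scalar queries and keys can average over any prefix selected by its query, so one attention layer collects all the sufficient statistics, and one feed-forward network reads off the prediction. No retrieval stage, matrix perturbation bound or layer-by-layer error analysis is needed. The argument also covers correlated regimes, and a variant uses a single head when the support of the change point is known.
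\end{abstract}

\section{Introduction}

Abrupt changes in the law of a data stream are an old concern of sequential estimation \cite{page}. The Bayesian response is to keep one predictor for each possible change point and weight these predictors by their posterior probabilities \cite{adams}. This is an instance of Bayesian model averaging (BMA).

Transformers, meanwhile, can solve regression problems from examples placed in their prompt \cite{garg,akyurek}. Dudley, Bi, Liu and Oymak \cite{dudley} connected the two subjects by showing that a causal transformer can approximate the change-point BMA predictor. Their construction has four layers. It forms running averages, converts them approximately into prefix sums, retrieves those sums in a second round of attention, and then approximates ridge estimates, log-likelihoods and posterior weights. Four error tolerances are tracked through these stages, using Lipschitz estimates for matrix inversion, the log-determinant and the softmax.

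\textbf{Contributions.} We show that these intermediate stages can be removed.
\begin{enumerate}
\item \textbf{A short proof.} The product of the query $-C^{-2k-1}$ and the key $C^{2i}$ tends, as $C\to\infty$, to $0$ for $i\le k$ and to $-\infty$ for $i>k$. A head with these scores therefore averages the first $k$ tokens directly. We fix one readout network for the exact averages and only then let $C$ grow. The proof of Theorem~\ref{thm:main} thus consists of one network approximation and one limit.
\item \textbf{Consequences.} The proof handles the full marginal likelihood, including a pre-change factor omitted in \cite{dudley}, and allows dependent regimes (Remarks~\ref{rem:likelihood} and~\ref{rem:prior}). If the support of the change point is known, one head suffices however large that support is (Corollary~\ref{cor:known}).
\end{enumerate}

\textbf{Related work.}
The theorem, the token embedding and the use of prefix sums as sufficient statistics are from \cite{dudley}, which contains the only earlier proof we know. Averaging features and decoding them with one network is the pattern of Deep Sets \cite{zaheer}. Wakayama and Suzuki \cite{wakayama} use it to approximate Bayes predictors for exchangeable prompts, whereas our prompts depend on order. Sanford, Hsu and Telgarsky \cite{sanford} place a position-wise network before a head in order to average over any query-selected set of $q$ positions, in an embedding dimension that grows with $q$. Our sets are nested, which is why scalar keys are enough. Obtaining hard attention from large scores is a familiar device \cite{yang}, and the patterns attainable with low-rank or scalar scores are studied in \cite{conangla,hull}. We claim no priority for the mask as an isolated fact. Our contribution is the proof that it makes possible.

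\section{One Attention Layer Can Implement Bayesian Change-Point Adaptation}
\label{sec:theory}

We recall the setting of \cite{dudley} and then give the complete proof of the main theorem.

\subsection{Problem Setup}

\paragraph{Data.}
For $i=1,\dots,N$, the covariate $x_i\in\mathbb{R}^d$ receives the label
\begin{equation}
y_i=\begin{cases}\langle w_1,x_i\rangle+\varepsilon_i,& i\le n_1^*,\\ \langle w_2,x_i\rangle+\varepsilon_i,& i>n_1^*,\end{cases}
\label{eq:model}
\end{equation}
where $\varepsilon_i\sim\mathcal{N}(0,\sigma^2)$ and $w_1,w_2\sim\mathcal{N}(0,\lambda^{-1}I_d)$ are independent. At time $t$ the predictor sees $Z_{<t}=(x_i,y_i)_{i<t}$ and $x_t$. The change point $n_1^*$ has a uniform prior on a candidate set $\K_t\subseteq\{1,\dots,t-1\}$ with $|\K_t|\le R$, where $R\geq1$. The sets $\K_t$ may vary arbitrarily with $t$. A prompt is \emph{valid} if all its entries satisfy $\|x_i\|\le B_x$ and $|y_i|\le B_y$.

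\paragraph{Tokens.}
Position $i$ carries a positional code $e_i$ from a given finite subset of $\mathbb{R}^{d_{\mathrm{PE}}}$. We assume only that $e_i$ determines $i$ and $\K_i$. If the candidate sets are fixed in advance, any injective encoding qualifies, linear or sinusoidal. The code may also contain side information that varies between prompts, such as $n_1^*$ or the endpoints of its support.

Put $z_i=(x_i,y_i)$ for $i<t$, and $z_t=(x_t,0)$ for the unlabeled query. As in \cite{dudley}, token $i$ is embedded as
\[
h_i=[\,z_i;\ S_i;\ e_i;\ \mathbf{0}\,]\in\mathbb{R}^D,\qquad S_i=z_iz_i^\top .
\]
The matrix $S_i$ is stored through its blocks $x_ix_i^\top$, $x_iy_i$ and $y_i^2$, in $d^2+d+1$ coordinates. The zeros are working space, and $D$ is the \emph{hidden dimension}. We write $P_k=\sum_{i\le k}S_i$ for $k\le t$.

\paragraph{Architecture.}
An MLP is a ReLU network with biases and one hidden layer of any finite width. A transformer layer first adds to each $h_j$ the outputs
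\[
\frac{\sum_{i\le j}\exp\langle W_Qh_j,W_Kh_i\rangle\,W_Vh_i}{\sum_{i\le j}\exp\langle W_Qh_j,W_Kh_i\rangle}
\]
of its heads, if it has any, and then applies $h_j\mapsto h_j+\mathrm{MLP}(h_j)$. The prediction is a designated coordinate of token $t$. We use the following classical fact (see \cite{pinkus}) and include its standard proof.

\begin{fact}
MLPs are uniformly dense in the continuous real functions on any compact $U\subset\mathbb{R}^n$. If $U$ is finite, every function on $U$ is computed exactly by an MLP.
\end{fact}

\begin{proof}
By the Stone--Weierstrass theorem, the functions $u\mapsto\exp\langle a,u\rangle$ span a dense subspace. Each is a uniform limit on $U$ of continuous piecewise-linear functions of $\langle a,u\rangle$, and these are MLPs. Since MLPs form a linear space, they are dense. For finite $U$, note that a dense subspace of $\mathbb{R}^U$ is all of $\mathbb{R}^U$.
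\end{proof}

\subsection{Main Result}

Let $m_k(t)$ be the posterior mean of $\langle w_2,x_t\rangle$ under the hypothesis $n_1^*=k$, and let $p(Z_{<t}\mid k)$ be the marginal likelihood of the labels given the covariates. The target is
\begin{equation}
\ybma=\sum_{k\in\K_t}\alpha_k(t)\,m_k(t),\qquad
\alpha_k(t)=\frac{p(Z_{<t}\mid k)}{\sum_{l\in\K_t}p(Z_{<t}\mid l)} .
\label{eq:bma}
\end{equation}
When $\K_t$ is empty, as it is at $t=1$, the sum is $0$. Our transformer works in two steps.
\begin{enumerate}
\item \emph{Position lookup (Layer 1):} An MLP turns each positional code into one scalar key and $R+1$ scalar queries. This layer has no attention and does not read the data.
\item \emph{Averaging and prediction (Layer 2):} Each head averages $S_i$ over one prefix, and an MLP maps the averages to the prediction.
\end{enumerate}

\begin{theorem}[Change-Point BMA with One Attention Layer]
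\label{thm:main}
For every $\epsilon>0$ there is a causal transformer $T_\epsilon$ with
\[
\bigl|T_\epsilon(Z_{<t},x_t)-\ybma\bigr|\le\epsilon
\]
for all $t=1,\dots,N$, all valid prompts and all values of the side information. It has two layers, $R+1$ heads, all in the second layer, and hidden dimension $O(Rd^2)+d_{\mathrm{PE}}$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Set $k_0(t)=t$, and let $k_1(t),\dots,k_R(t)$ list $\K_t$ in increasing order, padded with copies of $t$. Each $k_r=k_r(t)$ is a function of $e_t$ and satisfies $1\le k_r\le t$. Summarize a prompt by
\[
u=\bigl(e_t,\ z_t,\ P_{k_0}/k_0,\ \dots,\ P_{k_R}/k_R\bigr).
\]
The set $U$ of summaries of valid prompts is compact, because it is a finite union, over $t$ and the positional codes, of continuous images of compact sets.

\emph{Part 1: The target is a continuous function of the summary.}
Put $v_1=(w_1,-1)$ and $v_2=(w_2,-1)$, so that $(y_i-\langle w_j,x_i\rangle)^2=v_j^\top S_iv_j$ for $i<t$. Given $k,w_1,w_2$, the likelihood of the labels is $(2\pi\sigma^2)^{-(t-1)/2}L_k$, where
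\[
L_k=\exp\Bigl(-\frac{v_1^\top P_kv_1+v_2^\top(P_{t-1}-P_k)v_2}{2\sigma^2}\Bigr)\in(0,1].
\]
For nonempty $\K_t$, Bayes' rule turns \eqref{eq:bma} into
\begin{equation}
\ybma=\frac{\sum_{k\in\K_t}\E\bigl[\langle w_2,x_t\rangle L_k\bigr]}{\sum_{k\in\K_t}\E[L_k]},
\label{eq:ratio}
\end{equation}
with expectations over the prior of $(w_1,w_2)$. The value of $e_t$ splits $U$ into finitely many disjoint compact pieces. On each piece $t$ and $\K_t$ are fixed, while $x_t$, the matrices $P_k$ for $k\in\K_t$, and $P_{t-1}=P_t-z_tz_t^\top$ are continuous functions of $u$. The expectations in \eqref{eq:ratio} are then continuous in $u$ by dominated convergence, with bounds $B_x\|w_2\|$ and $1$, and the denominator is positive. Hence $\ybma$ is a continuous function of $u\in U$. By the Fact, we can fix an MLP $g$ with
\[
|g(u)-\ybma|\le\epsilon/2\qquad\text{for all valid prompts.}
\]

\emph{Part 2: One attention layer approximates the summary.}
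Let $C>1$. There are finitely many codes, so by the Fact the first MLP can write, exactly and at every position $j$, the key $C^{2j}$ and the queries $-C^{-2k_r(j)-1}$ for $r=0,\dots,R$. In the second layer, head $r$ reads the $r$th query and the key, and its value map copies $S_i$ into an empty block of its own. Its score from position $t$ to position $i$ is
\begin{equation}
-C^{-2k_r-1}\cdot C^{2i}=-C^{2(i-k_r)-1}\ \xrightarrow[C\to\infty]{}\
\begin{cases}0,& i\le k_r,\\ -\infty,& i>k_r.\end{cases}
\label{eq:mask}
\end{equation}
Since $1\le k_r\le t$, its attention weights converge to the uniform distribution on $\{1,\dots,k_r\}$, and its output converges to $P_{k_r}/k_r$. Token $t$ retains $e_t$ and $z_t$ through the residual connections, so it now holds a vector $u_C$ that converges to $u$. The convergence is uniform over valid prompts, because the $S_i$ are bounded and the weights depend on the prompt only through $e_t$, which takes finitely many values.

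\emph{Part 3: Readout.}
Let the second MLP write $g(u_C)$ into the output coordinate. The network $g$ does not depend on $C$ and, like every ReLU network, is globally Lipschitz. Thus, for one sufficiently large $C$ and all valid prompts,
\[
|g(u_C)-\ybma|\le\operatorname{Lip}(g)\,\|u_C-u\|+\epsilon/2\le\epsilon .
\]
The working space consists of one key, $R+1$ queries, $R+1$ blocks of size $d^2+d+1$, and the output. This gives the stated hidden dimension.
\end{proof}

\begin{remark}[The pre-change likelihood]
\label{rem:likelihood}
Equation (4) of \cite{dudley} keeps only the post-change factor of $p(Z_{<t}\mid k)$, on the ground that the other factor cancels. In general it does not, since it depends on $k$. For example, if every $x_i$ is zero, all hypotheses have the same likelihood, but the post-change factor is $\prod_{k<i<t}\mathcal{N}(y_i;0,\sigma^2)$. Formula \eqref{eq:ratio} uses the full likelihood. Theorem~\ref{thm:main} also holds if the weights are defined by the expression printed in \cite{dudley}. For fixed $t$ and $k$, that expression is continuous in $P_{t-1}-P_k\succeq0$, so the target is again continuous in $u$, which is all that the proof needs.
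\end{remark}

\begin{remark}[Dependent regimes]
\label{rem:prior}
The only property of the prior on $(w_1,w_2)$ that we used is $\E\|w_2\|<\infty$. The theorem therefore holds for every joint prior with this property. This includes the transfer task in which $w_2$ is $-w_1$ plus Gaussian noise, which \cite{dudley} treats only experimentally.
\end{remark}

Taking $R=1$ recovers the known-change-point result of \cite[Corollary 2]{dudley}, with two heads and hidden dimension $O(d^2)+d_{\mathrm{PE}}$. When every token knows the support of the change point, the mask can be moved from the scores to the values, and even the limit $C\to\infty$ disappears.

\begin{corollary}[Known Support]
\label{cor:known}
Suppose that $\K_t=\K\cap\{1,\dots,t-1\}$, where $\K\subseteq\{1,\dots,N\}$ has at most $R$ elements and is determined by each code $e_i$. Then the error bound of Theorem~\ref{thm:main} is achieved with three layers, hidden dimension $O(Rd^2)+d_{\mathrm{PE}}$, and a single head with $W_Q=W_K=0$.
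\end{corollary}

The proof is in Appendix~\ref{app:corollary}. The hypothesis covers a change point known in advance, a known interval, and the absence of side information, where $\K=\{1,\dots,N-1\}$.

\section{Discussion}

The approximation theorem rests on two facts: change-point BMA is continuous in $R+1$ prefix averages, and one head can approximate any prefix average. Because the readout is fixed before the attention is sharpened, the stability of the Bayesian formulas never has to be quantified.

\paragraph{Limitations}
Like the original theorem, ours is an existence result in real arithmetic. It bounds neither the MLP widths nor the weights, and it says nothing about training. The keys in \eqref{eq:mask} are as large as $C^{2N}$, so this construction is unsuitable for low precision. Corollary~\ref{cor:known} does without these keys.

\paragraph{Broader implications}
In \cite{dudley}, better information about the change point lowers the number of heads in the construction. Corollary~\ref{cor:known} shows that the problem itself does not force this dependence, since one sufficiently wide head suffices even without side information. In our constructions, the saving that remains is in the hidden dimension.

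\appendix

\section{Proof of Corollary~\ref{cor:known}}
\label{app:corollary}

Set $\kappa_0=N$, and let $\kappa_1,\dots,\kappa_R$ list $\K$ in increasing order, padded with copies of $N$. In the notation of the main proof, $k_r(t)=\min(\kappa_r,t)$.

\paragraph{Layer 1 (lookup).}
By the Fact, an MLP writes the bits $\beta_{ir}=\mathbf{1}[i\le\kappa_r]$, $r=0,\dots,R$, exactly at each position $i$.

\paragraph{Layer 2 (gating).}
Every entry $a$ of $S_i$ satisfies $|a|\le B:=B_x^2+B_y^2$. For such $a$ and for $\beta\in\{0,1\}$,
\[
\beta a=\mathrm{ReLU}(a+2B\beta-B)-B\,\mathrm{ReLU}(\beta).
\]
An MLP therefore writes the blocks $\beta_{i0}S_i,\dots,\beta_{iR}S_i$ exactly.

\paragraph{Layer 3 (averaging and prediction).}
One head with $W_Q=W_K=0$ averages these blocks into empty coordinates. Token $t$ then holds exactly
\[
u'=\bigl(e_t,\ z_t,\ P_{k_0}/t,\ \dots,\ P_{k_R}/t\bigr).
\]
The map $u\mapsto u'$ preserves $e_t$ and, on each piece of $U$, rescales the blocks by the positive constants $k_r/t$. It is thus a homeomorphism from $U$ onto a compact set. By Part~1, $\ybma$ is a continuous function of $u'$, and by the Fact the last MLP can approximate it uniformly to within $\epsilon$.

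\paragraph{Resources.}
Only Layer~3 has a head. The working space consists of $R+1$ bits, $2(R+1)$ blocks of size $d^2+d+1$, and the output. \qed

\end{document}
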